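# Contradiction-Free Abstention and Its Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether abstention can eliminate model multiplicity. A learner is *contradiction-free* if, with high probability, two of its runs on independent samples never give opposite predictions on any point of the domain. We show that every binary class of finite VC dimension $d$ has such a learner, without shared randomness. The same holds for the multigroup selective classifiers of Casacuberta and Kanade, and for their selective omnipredictors when the actions are $0$, $1$ and abstention.

Our main result determines the price of this guarantee: its worst-case sample complexity is $2^{\Theta(d)}$. We construct a finite class of VC dimension at most $d$ on which every accurate learner contradicts itself unless it sees exponentially many examples. The lower bound is unconditional. It holds for noiseless labels, for improper and computationally unbounded learners, and for runs that share their coins. The construction uses finite groups without short coset cycles. It also shows that, for conformal prediction beyond binary labels, there are learnable classes for which no finite sample size suffices.

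## 1 Introduction

A selective classifier may decline to predict. The classical reason for doing so is to avoid errors [10, 14, 26]. A second reason is *model multiplicity*: equally accurate models, trained by the same procedure on different samples, can decide the same individual's case in opposite ways [20]. Abstention has been proposed as a remedy for this arbitrariness [5, 11]. Casacuberta and Kanade [8] show how to learn abstentions that are optimal for many losses and within many intersecting groups. They close by asking how their framework relates to model multiplicity, and how it extends to conformal prediction beyond binary labels.

In this work, we ask whether abstention can remove multiplicity *entirely*. With high probability, there should be no individual whom one run accepts and another run rejects. The order of quantifiers matters. Ensembling makes a contradiction unlikely on each point fixed in advance, but this leaves open that every pair of trained models contradicts each other on someone. Our requirement covers all points at once, including those chosen after the models are published.

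We first show that the requirement can always be met for binary classes of finite VC dimension (Section 3). It is compatible with optimal abstention within every group, and with optimality for many Chow losses at once. Without abstention, the same requirement is replicability, which already fails for thresholds on the line [2, 7].

These learners pay a factor of the *dual* VC dimension, which can be exponential in the VC dimension $d$. Our main theorem shows that an exponential cost is inherent (Section 4). Let $m(d)$ be the worst-case sample complexity of contradiction-free learning over classes of VC dimension at most $d$, with both tolerances set to $1/10$. For $d\ge 30$ we prove

$$\tfrac15\,2^{d/20}\;\le\; m(d)\;\le\; O(d\,2^{d}).$$

Thus $O(d)$ examples suffice to predict accurately, while exponentially many can be needed to do so without contradiction. Below that threshold, every learner with small error and abstention rate contradicts itself with probability close to 1 on some distribution. For infinite label spaces, we show that the price can be infinite. Full proofs are in the appendix.

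### 1.1 Related work

**Abstention and multiplicity.** Abstaining on the disagreement region of the version space avoids all contradictions in the realizable case, but may abstain almost everywhere [14, 26]. Freund, Mansour, and Schapire [15] obtain stable predictions by abstaining when a weighted vote is close. Black, Leino, and Fredrikson [5] do so for ensembles of independently trained models, with a guarantee for each fixed point. Recent work also studies reconciling competing models [17]. We are not aware of an earlier lower bound for the guarantee over all points.

**Replicability and stability.** Replicable learners output identical hypotheses when they share their coins [19], which requires finite Littlestone dimension [2, 7]. Relaxations that concern one test point, or most test points, can be achieved with $\mathrm{poly}(d)$ examples [12, 13, 18]. Contradiction-free learning applies to the same classes as these relaxations, at an exponentially larger cost.

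**The dual VC dimension.** Moran and Yehudayoff [23] use the dual VC dimension to approximate a vote on all points at once. Our Theorem 3.1 is a direct combination of their idea with selective ensembles. The same exponential factor appeared in adversarially robust learning [22], where a recent preprint removes it [21]. It is known to obstruct one particular route to sample compression [9]. Our lower bound applies to all learners.

## 2 Notation & Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. For a selective classifier $h:\mathcal X\to\{0,1,?\}$, we write $\mathrm{err}(h)=\Pr[h(\mathbf x)=1-\mathbf y]$ and $\mathrm{abs}(h)=\Pr[h(\mathbf x)=\,?]$.

The dual VC dimension $d^*$ of a Boolean class is the largest number of concepts on which the points of $\mathcal X$ realize every label pattern. A class of VC dimension $d$ has $d^*<2^{d+1}$ [3]. In upper bounds we take $d,d^*\ge1$ and make the usual measurability assumptions.

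### 2.1 Fair abstention and Chow losses

We follow [8]. Let $\mathcal C$ be closed under complement, and let $\mathcal G$ be a collection of groups. A pair $c_?=(c_+,c_-)$ of concepts predicts their common value, and abstains where they differ. It is *reliable on* $g$ if, within $g$, $c_+$ has no false positives and $c_-$ has no false negatives. We call $h$ a *$(\mathcal C,\mathcal G,\epsilon)$-multigroup selective classifier* if $\mathrm{err}(h)\le\epsilon$ and

$$\Pr[g(\mathbf x)=1,\ h(\mathbf x)=\,?]\le \Pr[g(\mathbf x)=1,\ c_?(\mathbf x)=\,?]+\epsilon$$

for every $g\in\mathcal G$ and every $c_?$ that is reliable on $g$.

A *Chow loss* is a function $\ell:\{0,1\}\times\{0,1,?\}\to[0,1]$ with $\ell(y,y)\le\ell(y,?)\le\ell(y,1-y)$. Any such loss can be written as

$$\ell(y,h)=\ell(y,0)+w_a\mathbb 1[h\ne0](a-y)+w_b\mathbb 1[h=1](b-y),\tag{1}$$

where $a,b\in[0,1]$, $w_a,w_b\ge0$, and $w_a+w_b\le2$. If $a<b$, the Bayes rule $k_\ell$ predicts 0 for $p\le a$, abstains for $p\in(a,b]$, and predicts 1 for $p>b$.

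### 2.2 Contradiction-free learning

**Definition 2.1.** Selective classifiers $h,h'$ *contradict* each other if $\{h(x),h'(x)\}=\{0,1\}$ for some $x\in\mathcal X$. A learner is *$\delta$-contradiction-free* on $\mathcal D$ if the outputs of two independent runs contradict each other with probability at most $\delta$.

We let $m_{\mathcal C}(\epsilon,\delta)$ be the least sample size of a learner that, on every distribution realizable by $\mathcal C$, is $\delta$-contradiction-free and has $\mathbb E[\mathrm{err}(h)+\mathrm{abs}(h)]\le\epsilon$.

### 2.3 Two tools

The first tool is the uniform convergence theorem for VC classes, applied to the dual class as in [23].

**Fact 2.2.** *Let $h_1,\dots,h_n$ be i.i.d. random members of a Boolean class of dual VC dimension $d^*$. For $n=O((d^*+\log(1/\delta))/\omega^2)$, with probability at least $1-\delta$,*
$$\sup_x\Big|\tfrac1n\textstyle\sum_i h_i(x)-\mathbb E\,h_1(x)\Big|\le\omega .$$

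The second tool comes from finite model theory. An *$E$-group* is a group $\Gamma$ generated by distinct involutions indexed by a finite set $E$. For $\alpha\subseteq E$, let $\Gamma_\alpha$ be the subgroup generated by $\alpha$. A *coset cycle* of length $n\ge2$ is a cyclic sequence $(s_i,\alpha_i)_{i\in\mathbb Z_n}$ such that, for all $i$,

$$s_{i+1}\in s_i\Gamma_{\alpha_i}\qquad\text{and}\qquad s_i\Gamma_{\alpha_{i-1}\cap\alpha_i}\cap s_{i+1}\Gamma_{\alpha_i\cap\alpha_{i+1}}=\emptyset .$$

The group is *$N$-acyclic* if it has no coset cycle of length at most $N$. The absence of cycles of length 2 says exactly that $\Gamma_\alpha\cap\Gamma_\beta=\Gamma_{\alpha\cap\beta}$ for all $\alpha,\beta$.

**Theorem 2.3** (Otto [24])**.** *For every finite $E$-group $\Gamma_0$ and every $N\ge2$, there is a finite $N$-acyclic $E$-group with a generator-preserving homomorphism onto $\Gamma_0$.*

## 3 Building Contradiction-Free Selective Classifiers

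We begin with the realizable case. The learner averages independently trained concepts and abstains where the vote is close.

**Theorem 3.1.** *Every Boolean class $\mathcal C$ satisfies*
$$m_{\mathcal C}(\epsilon,\delta)=O\Big(\tfrac d\epsilon\log\tfrac2\epsilon\cdot\big(d^*+\log\tfrac1{\epsilon\delta}\big)\Big).$$

The next two results hold for arbitrary label distributions. The first shows that the added abstentions can be distributed fairly.

**Theorem 3.2.** *Let $d$ and $d^*$ be the VC and dual VC dimensions of $\mathcal C\cdot\mathcal G=\{cg : c\in\mathcal C, g\in\mathcal G\}$. There is a learner using $d\,(d^*+\log(1/\delta))\,\mathrm{poly}(1/\epsilon)$ examples that, on every $\mathcal D$, is $\delta$-contradiction-free and outputs a $(\mathcal C,\mathcal G,\epsilon)$-multigroup selective classifier with probability at least $1-\delta$.*

The second shows that one predictor can serve many losses.

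**Theorem 3.3.** *Let $\mathcal H$ be a Boolean class with dimensions $d$ and $d^*$. There is a learner using $O_{\epsilon,\delta}(d\,d^*)$ examples whose outputs $\hat p,\hat p':\mathcal X\to[0,1]$ in two independent runs satisfy the following, on every $\mathcal D$, with probability at least $1-\delta$.*

1. *For every Chow loss with $a<b$, the expected loss of $k_\ell\circ\hat p$ exceeds by at most $\epsilon$ that of any $c_?$ with $\mathbb 1[c_?\ne0],\mathbb 1[c_?=1]\in\mathcal H$.*
2. *We have $\|\hat p-\hat p'\|_\infty\le\epsilon$. Hence $k_\ell\circ\hat p$ and $k_\ell\circ\hat p'$ do not contradict each other for any Chow loss with $b-a\ge\epsilon$.*

*Proof sketch.* Averaging cost-sensitive learners gives a few features, each stable on all of $\mathcal X$. We regress the label on these features with a penalty on the Lipschitz constant. The optimality conditions give multiaccuracy and a one-sided form of calibration. These imply omniprediction by the argument of [16]. Strong convexity of the objective gives stability. ∎

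## 4 The Price of Avoiding Contradictions

We now state our main result.

**Theorem 4.1** (Exponential lower bound)**.** *For every $K\ge4$ there is a class $\mathcal C_K$ on a finite domain, of VC dimension at most $10\log_2(2K)$, with the following property. Suppose that a learner uses $m\ge1$ examples and has $\mathbb E[\mathrm{err}+\mathrm{abs}]\le\epsilon$ on every realizable distribution. Then, on some realizable distribution, two runs contradict each other with probability at least*
$$1-2\epsilon-\frac{m^2+2m}{K}.$$
*This remains true if the two runs share their coins.*

For $d\ge30$, take $K=2^{\lfloor d/10\rfloor-1}$. The VC dimension is then at most $d$, and the contradiction probability is at least $1-2\epsilon-12m^22^{-d/10}$. Together with Theorem 3.1, this gives the bounds on $m(d)$ in the introduction.

The lower bound also covers the tasks of Theorems 3.2 and 3.3. On realizable data, each task bounds $\mathrm{err}+\mathrm{abs}$ by $O(\epsilon)$: use the group $g=\mathbf 1$, or the loss that charges $1$ for an error and $1/4$ for an abstention. Closing $\mathcal C_K$ under complement changes its VC dimension by at most a constant factor.

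The proof first builds a symmetric family of distributions on which contradictions are unavoidable. The main work is to realize this family with a class of small VC dimension.

### 4.1 Sites, points and opinions

We call the elements of $[K]$ *colors*. Consider arrays $M(k,i)\in\{0,1\}$ indexed by ordered pairs of distinct colors. We read $M(k,i)$ as the opinion of color $k$ on the label of color $i$. Column $i$ is *unanimous* if $M(k,i)$ does not depend on $k$, and *split* otherwise.

Let $\Omega$ be the set of arrays with **at most one split column**, which we call *states*. For $b\in\{0,1\}^K$, the *unanimous state* $[b]$ has $M(k,i)=b_i$.

Let $E$ consist of all pairs $e=(\kappa,\{M,M'\})$, where $\kappa\subseteq[K]$ and $M\ne M'$ are states that agree on all pairs of colors from $\kappa$. We say that $e$ *keeps* the colors in $\kappa$. It acts on $\Omega$ by swapping $M$ with $M'$ and fixing every other state. Let $E_i$ be the set of generators that keep $i$.

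We use two $E$-groups, both acting on $\Omega$ on the right:

- $W$ is the free product of $|E|$ copies of $\mathbb Z_2$. Its Cayley graph is a tree.
- $\Gamma$ is finite and $N$-acyclic, where $N$ is fixed in Appendix B.3. We obtain it from Theorem 2.3. For $\Gamma_0$ we take the subgroup of $\mathrm{Sym}(\Omega)\times\mathbb Z_2^E$ whose $e$-th generator pairs the swap of $e$ with the $e$-th basis vector.

The following definitions apply to both groups. A *site* is a group element $s$. Its state is $M_s=M_\circ\cdot s$, for a fixed $M_\circ\in\Omega$. A *point of color $i$* is a left coset of the subgroup generated by $E_i$, tagged with $i$. Each site $s$ lies in exactly one point $s[i]$ of each color, and we say that these $K$ points are *at* $s$. Moving from $s$ to $se$ retains the points whose colors $e$ keeps.

Suppose that points $u$ and $x$, of distinct colors $k$ and $i$, intersect. Their intersection is a coset of the subgroup generated by $E_k\cap E_i$, and these generators never change the entry $(k,i)$. Therefore the *opinion*

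$$o(u,x)=M_s(k,i),\qquad s\in u\cap x,$$

does not depend on the choice of $s$.

Our domain $\mathcal X$ is the set of points of $\Gamma$. For a site $s$ with unanimous state $[b]$, let $\mathcal D_s$ be uniform on the $K$ examples $(s[i],b_i)$.

**Lemma 4.2.** *Suppose that a learner using $m\ge1$ examples has $\mathbb E[\mathrm{err}+\mathrm{abs}]\le\epsilon$ on every $\mathcal D_s$. Then, on some $\mathcal D_s$, two runs contradict each other with probability at least $1-2\epsilon-(m^2+2m)/K$, whether or not they share their coins.*

*Proof sketch.* Two samples from $\mathcal D_s$ are usually disjoint. Some neighboring site retains both samples, and has a new point $x$ on which the first sample has opinion 1 and the second has opinion 0. By symmetry, the first run sees $(x,1)$ as an ordinary test example. The second run sees $(x,0)$ in the same way. ∎

### 4.2 The concept class

For each site $r$ with unanimous state, we define a concept $c_r$. Let $U_0=\{r\}$, and let $U_j$ be the union of the points of color $j$ that meet $U_{j-1}$. Then $U_0\subseteq U_1\subseteq\dots\subseteq U_K$.

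The *level* of a site is the least $j$ for which it lies in $U_j$, or $\infty$ if there is none. The level $\mathrm{lev}(x)$ of a point is the least level of its sites. A point is *active* if its level is smaller than its color. For an active point $x$ of level $j\ge1$, let

$$\mathrm{Old}(x)=\{u:\ u\cap x\ne\emptyset,\ \ \mathrm{lev}(u)<j\le\mathrm{color}(u)\}.$$

These points are all active. We show in the appendix that $\mathrm{Old}(x)$ has at most one point of each color, and exactly one of color $j$. We call the latter the *guide* $q$ of $x$.

**Definition 4.3.** The concept $c_r$ is defined by recursion on levels.

1. If $x$ is inactive, then $c_r(x)=0$.
2. If $x=r[i]$ and $M_r=[b]$, then $c_r(x)=b_i$.
3. Otherwise, let $q$ be the guide of $x$. Call $u\in\mathrm{Old}(x)$ an *objector* to $x$ if
$$c_r(u)\ne o(x,u)\qquad\text{and}\qquad o(u,x)\ne o(q,x).$$
If there are at least two objectors, then $x$ is *overridden* and $c_r(x)=1-o(q,x)$. If not, then $c_r(x)=o(q,x)$.

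Let $\mathcal C_K$ be the class of these concepts in $\Gamma$. By the second rule, $c_r$ realizes $\mathcal D_r$. Theorem 4.1 therefore follows from Lemma 4.2 and the next lemma.

**Lemma 4.4.** *The VC dimension of $\mathcal C_K$ is at most $10\log_2(2K)$.*

*Proof sketch.* We first work in the tree $W$. The override prevents disagreements from accumulating: at every site, the concept departs from at most two unanimous columns of active points. As a result, all the information that a concept carries through a site fits in $O(\log K)$ bits. Its labels on $n$ points are determined by two such summaries and one of $2n$ positions in a tree. Finally, acyclicity lets us lift any shattered set of bounded size from $\Gamma$ to $W$. ∎

### 4.3 Conformal prediction beyond binary labels

If we read an abstention as the set $\{0,1\}$, then two classifiers contradict each other exactly when their prediction sets are disjoint at some point. By Section 3, this can be avoided for every learnable total binary class. That conclusion fails in two larger settings.

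**Corollary 4.5.**

1. *There is a partial concept class of VC dimension at most 1 with $m_{\mathcal C}(\epsilon,\delta)=\infty$ whenever $2\epsilon+\delta<1$.*
2. *There is a PAC learnable class with countably many labels and the following property. Suppose that a learner of fixed sample size outputs prediction sets with expected miscoverage at most $\epsilon$ and expected size at most $1+\epsilon$, on every realizable distribution. Then, for every $\xi>0$, there is a realizable distribution on which two runs output disjoint sets at some point with probability at least $1-6\epsilon-\xi$.*

## 5 Conclusion and Future Work

Abstention can remove all contradictions for every binary VC class, and its worst-case price is exponential in the VC dimension. Three questions remain.

**Natural classes.** Our hard class is built for the purpose. Its domain is necessarily enormous, since $d^*\le\log_2|\mathcal X|$. For halfspaces and other classes with small dual dimension, Section 3 gives bounds polynomial in $d$. Which parameter governs $m_{\mathcal C}$ class by class?

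**The exponent.** We have not optimized the constant $1/20$, and we do not know the exact growth rate of $m(d)$.

**Accuracy in omniprediction.** The constant in Theorem 3.3 comes from Lipschitz regression in dimension $O(1/\epsilon)$. Can it be made polynomial in $1/\epsilon$?

## A Deferred Proofs from Section 3

### A.1 The realizable case

*Proof of Theorem 3.1.* A consistent learner using $O((d/\epsilon)\log(2/\epsilon))$ examples has expected error at most $\epsilon/10$. Let $f(x)$ be the probability that its output labels $x$ with 1.

By Fact 2.2, the average $\hat f$ of $O(d^*+\log(1/(\epsilon\delta)))$ independent outputs satisfies $\|\hat f-f\|_\infty\le0.1$, except with probability $\min(\epsilon,\delta)/2$. We predict 1 if $\hat f>0.7$, predict 0 if $\hat f<0.3$, and abstain otherwise.

On the good event, a prediction of 1 implies $f>0.6$, and a prediction of 0 implies $f<0.4$. So two good runs cannot contradict each other. An error or an abstention implies $|f(x)-y|\ge0.2$, which has probability at most $\epsilon/2$ by Markov's inequality. The bad event adds at most $\epsilon/2$. ∎

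### A.2 Fair abstention

*Proof of Theorem 3.2.* Let $\mathcal H=\mathcal C\cdot\mathcal G$ and $\beta=\epsilon/48$. Call $v\in\mathcal H$ *$b$-pure* if $\Pr[v(\mathbf x)=1,\mathbf y\ne b]=0$.

The base learner draws $k$ examples. For each $b\in\{0,1\}$ it builds a set $u_b$, which is initially empty. While some $v\in\mathcal H$ contains no example labelled $1-b$, and contains more than $\beta k$ examples outside $u_b$, it adds $v$ to $u_b$.

Each $u_b$ is a union of at most $1/\beta$ members of $\mathcal H$. By Sauer's lemma, such unions have VC dimension $O((d/\beta)\log(1/\beta))$ and dual VC dimension $O(d^*\log(1/\beta))$. Take $k=d\,\mathrm{poly}(1/\beta)$. Then, with probability at least $1-\beta$, the empirical frequencies of all events $\{u=1,\mathbf y\ne b\}$ and $\{v=1,u=0\}$ are accurate to within $\beta$, where $u$ ranges over these unions. Hence $f_b(x)=\mathbb E\,u_b(x)$ satisfies

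$$\mathbb E\big[f_b\,\mathbb 1[\mathbf y\ne b]\big]\le3\beta,\qquad \mathbb E[v(1-f_b)]\le3\beta\ \text{ for every $b$-pure }v.$$

By Fact 2.2, we can estimate $s=f_1-f_0$ uniformly to within $1/4$, except with probability $\delta/2$. We predict 1 where the estimate exceeds $1/2$, predict 0 where it is below $-1/2$, and abstain elsewhere. On the good event every prediction agrees with the sign of $s$, so there are no contradictions.

A prediction of $b$ implies $f_b>1/4$, so the error is at most $24\beta$. An abstention implies $(1-f_b)+f_{1-b}\ge1/4$ for both values of $b$. Thus the abstentions inside any pure set have mass at most $24\beta$.

If $c_?$ is reliable on $g$, then the points of $g$ where it predicts lie in the 1-pure set $gc_+$ or the 0-pure set $g(1-c_-)$. The excess abstention in $g$ is therefore at most $48\beta=\epsilon$. ∎

### A.3 Selective omniprediction

*Proof of Theorem 3.3.* Let $\gamma=1/\lceil12/\epsilon\rceil$ and $R_t(f)=\mathbb E[f(\mathbf x)(t-\mathbf y)]$. We find a function $p$, depending only on $\mathcal D$, such that one run satisfies the following with probability at least $1-\delta/2$:

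$$\|\hat p-p\|_\infty\le2\gamma,\qquad R_t(\mathbb 1[\hat p>t])\le\inf_{h\in\mathcal H}R_t(h)+6\gamma\quad\text{for all }t\in[0,1].\tag{2}$$

By (1), this proves both claims.

**Features.** Let $T=\{0,\gamma,\dots,1\}$. For $\tau\in T$, let $f_\tau$ be the expected output of empirical minimization of $R_\tau$ over $\mathcal H$ on $O(d/\gamma^2)$ examples. Then $R_\tau(f_\tau)\le\inf_{\mathcal H} R_\tau+\gamma$. Write $f=(f_\tau)_{\tau\in T}$. By Fact 2.2, $O(d\,d^*)$ examples give an estimate $\hat f$ with any fixed uniform accuracy and confidence.

**Regression.** For a distribution $P$ on $[0,1]^T\times\{0,1\}$, let $\varphi_P$ minimize

$$J_P(\varphi)=\mathbb E_P(\mathbf y-\varphi(\mathbf z))^2+\gamma\,\mathrm{Lip}(\varphi)+\gamma\int\varphi(z)^2\,dz$$

over real Lipschitz functions on the cube, with the sup metric. By clipping and by comparison with $\varphi=0$, we may restrict to the compact set $\mathcal F$ of $(1/\gamma)$-Lipschitz functions into $[0,1]$. So a minimizer exists, and it is unique by strong convexity.

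Let $P$ be the law of $(f(\mathbf x),\mathbf y)$, and let $p=\varphi_P\circ f$. Perturbing $\varphi_P$ by $\theta z_\tau$ and letting $\theta\downarrow0$ gives
$$\mathbb E[f_\tau(\mathbf y-p)]\le3\gamma/2 .$$

Next, perturb $\varphi_P$ by $-\theta\,w\circ\varphi_P$, where $w$ is nonnegative, nondecreasing and Lipschitz. For small $\theta$, the Lipschitz constant does not increase. The integral term has nonpositive derivative at $\theta=0$. Hence $\mathbb E[w(p)(\mathbf y-p)]\ge0$. By bounded convergence, the same holds for $w=\mathbb 1[\,\cdot>s]$.

We also have $\mathbb 1[p>s](s-p)\le f_\tau\,(s-p)$ pointwise. Choosing $\tau\in T$ within $\gamma$ of $t$, we obtain

$$R_t(\mathbb 1[p>s])\le\mathbb E\big[\mathbb 1[p>s](t-p)\big]\le\mathbb E[f_\tau(t-p)]+|t-s|\le\inf_{\mathcal H}R_t+4\gamma+|t-s|.\tag{3}$$

**Estimation.** Let $\hat P$ be the empirical law of $(\hat f(\mathbf x),\mathbf y)$ on a fresh sample, and let $\tilde p=\varphi_{\hat P}\circ\hat f$. Strong convexity gives
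$$\gamma\|\varphi_P-\varphi_{\hat P}\|_2^2\le2\sup_{\mathcal F}|J_P-J_{\hat P}| .$$
The supremum is at most $(2/\gamma)\|\hat f-f\|_\infty$ plus a sampling error. A finite cover of $\mathcal F$ and Hoeffding's inequality bound that error uniformly in $\mathcal D$. On $\mathcal F$, small $L^2$ distance implies small uniform distance.

So $O_{\epsilon,\delta}(d\,d^*)$ examples give $\|\tilde p-p\|_\infty\le\eta:=\gamma^2\delta/8$, except with probability $\delta/4$.

**Rounding.** To obtain $\hat p$, round $\tilde p$ up to a uniformly shifted grid of spacing $\gamma$, and clip at 1. This gives the first part of (2).

By Markov's inequality, except with probability $\delta/4$, the points where $p$ is within $\eta$ of the grid have mass at most $\gamma$. For $t<1$, let $s$ be the largest grid point with $s\le t$. Then $\mathbb 1[\hat p>t]=\mathbb 1[\tilde p>s]$, and this differs from $\mathbb 1[p>s]$ on mass at most $\gamma$. Now (3) gives (2). For $t=1$, we have $R_1(0)=0\le R_1(h)$ for all $h$. ∎

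## B Deferred Proofs from Section 4

### B.1 Every learner contradicts itself

*Proof of Lemma 4.2.* Any two states are swapped by a generator that keeps no color. Hence all states have the same number of sites in $\Gamma$.

Choose a uniform site $s$ with unanimous state $[b]$. Independently, choose uniform colors $k_1,\dots,k_m$, $k_1',\dots,k_m'$ and $i$. Let $S_1$ and $S_0$ be the samples from $\mathcal D_s$ given by the two color sequences. Let $A_1$ and $A_0$ be their sets of colors. With probability at least $1-(m^2+2m)/K$, the sets $A_1$, $A_0$ and $\{i\}$ are pairwise disjoint. Call this event $\mathcal E$.

On $\mathcal E$, let $M$ agree with $[b]$ outside column $i$, and set $M(k,i)=\mathbb 1[k\in A_1]$. For $a\in\{0,1\}$, let $b^a$ be $b$ with its $i$-th entry set to $a$. The state $M$ agrees with $[b]$ on pairs from $A_0\cup A_1$, and with $[b^a]$ on pairs from $A_a\cup\{i\}$. We may therefore define

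$$t=s\cdot\big(A_0\cup A_1,\{[b],M\}\big),\qquad s_a=t\cdot\big(A_a\cup\{i\},\{M,[b^a]\}\big).$$

These sites have three properties.

1. Both steps keep $A_a$. So $S_a$ is also the sample from $\mathcal D_{s_a}$ with the same color sequence.
2. The second step keeps $i$. So $s_0[i]=s_1[i]$.
3. Given all the colors, $s_a$ is uniform among the unanimous sites whose $i$-th label is $a$. Indeed, for fixed $b$, the map $s\mapsto s_a$ is right multiplication by a fixed element. It is a bijection from the sites of state $[b]$ to those of state $[b^a]$, and $b$ is uniform.

Outside $\mathcal E$, draw $s_a$ afresh with the conditional law in the third property.

Let $h_a$ be the learner's output on the sample from $\mathcal D_{s_a}$ with the corresponding color sequence. Suppose that $a$ is a fair bit. Then $s_a$ is a uniform unanimous site, independent of that sequence and of $i$. Moreover, $(s_a[i],a)$ is a fresh example from $\mathcal D_{s_a}$. Therefore

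$$\Pr[h_0(s_0[i])\ne0]+\Pr[h_1(s_1[i])\ne1]\le2\epsilon .$$

If $\mathcal E$ holds and neither of these events occurs, then the outputs on $S_0$ and $S_1$ contradict each other. A union bound and averaging over $s$ finish the proof. We have used only the marginal law of each run's coins. ∎

### B.2 The concepts on the tree

In this subsection we work in $W$. Fix a unanimous site $r$, root the Cayley tree at $r$, and write $c=c_r$. Each point $x$ is a subtree. We let $\mathrm{top}(x)$ be its site nearest to $r$. If two points intersect, then their tops are comparable, and the deeper top lies in both points.

We record four facts.

**(F1)** Each $U_j$ is a subtree containing $r$. Hence levels do not decrease away from $r$, and $\mathrm{lev}(x)=\mathrm{lev}(\mathrm{top}(x))$.

**(F2)** The point $s[k]$ is active if and only if $s\in U_k$, by the definition of $U_k$. So at a site of level $j$, the active points are exactly those of color at least $j$. This fact also holds in $\Gamma$.

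**(F3)** Let $s'=se$ be a child of $s$. The level of $s'$ is the least color $k\ge\mathrm{lev}(s)$ that $e$ keeps, or $\infty$ if there is none. Indeed, for any such $k$ we have $s\in U_k$, and so $s'\in U_k$. Conversely, suppose that $s'$ has finite level $k$. Then $s'[k]$ has level less than $k$, so it contains the parent $s$, and $e$ keeps $k$. In particular, comparable sites of the same level $j\in[K]$ share their point of color $j$.

**(F4)** Let $x$ be active of level $j\ge1$. By (F1), every member of $\mathrm{Old}(x)$ is at $\mathrm{top}(x)$. Hence $\mathrm{Old}(x)$ has at most one point of each color. By (F2), it contains the guide $\mathrm{top}(x)[j]$.

Call two distinct, intersecting, active points $u$ and $x$ *opposed* if $c(u)\ne o(x,u)$ and $c(x)\ne o(u,x)$.

**Lemma B.1.** *No three points at a common site are pairwise opposed.*

*Proof.* Take such a triple whose largest level $j$ is as small as possible. Points of level 0 are labelled by the unanimous state of $r$, so $j\ge1$. We first prove:

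$$\text{An overridden point $x$ of level $j$ is opposed to no member of }\mathrm{Old}(x).\tag{$*$}$$

Let $v,v'$ be objectors to $x$. They disagree with the guide about $x$. So the column of $x$ is split at $\mathrm{top}(x)$, and all other columns there are unanimous. Suppose that $z\in\mathrm{Old}(x)$ is opposed to $x$. Then $o(z,x)\ne c(x)=o(v,x)=o(v',x)$, so $z\notin\{v,v'\}$. Each of $v,v',z$ has a label different from $x$'s opinion of it, and hence different from its unanimous column. These three points are pairwise opposed and have levels below $j$. This contradicts minimality and proves $(*)$.

We return to our triple. Let $s$ be the deepest of its three tops. Then $s$ has level $j$ and lies in all three points. Call a member *new* if its level is $j$. By (F3), $q=s[j]$ is the guide of every new member. By (F2), every other member belongs to $\mathrm{Old}(x)$ for each new member $x$.

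*At most one new member is not overridden.* Suppose that $x$ and $z$ are two such members. Then $o(q,x)=c(x)\ne o(z,x)$ and $o(q,z)=c(z)\ne o(x,z)$. This gives two split columns at $s$, which is impossible.

*At most one new member is overridden.* Suppose that $x$ and $z$ are two such members, where $\mathrm{top}(z)$ is at least as deep as $\mathrm{top}(x)$. Let $w$ be an objector to $z$. The points $q,w,x,z$ are all at $\mathrm{top}(z)$, where the split column is that of $z$. Therefore
$$c(w)\ne o(z,w)=o(x,w)\qquad\text{and}\qquad c(x)\ne o(q,x)=o(w,x).$$
So $w\in\mathrm{Old}(x)$ is opposed to $x$, contrary to $(*)$.

It follows that some member is not new. By $(*)$, no new member is then overridden, so there is exactly one new member $x$. Each other member $u$ satisfies $c(u)\ne o(x,u)$ and $o(u,x)\ne c(x)=o(q,x)$. Thus $x$ has two objectors and is overridden, a contradiction. ∎

We now define the *summary* of $c$ at a site $s$. If $s$ has level $0$ or $\infty$, the summary is just that level. If $s$ has level $j\in[K]$, the summary is $(j,\,c(s[j]),\,F,\,F^{\mathrm{old}})$, where

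$$F=\{k>j:\ c(s[k])\ne M_s(j,k)\},\qquad F^{\mathrm{old}}=\{k\in F:\ \mathrm{lev}(s[k])<j\}.$$

**Lemma B.2.** *There are at most $(2K)^4$ possible summaries at a site. Given $s$, the summary at $s$ determines the labels of all points at $s$. If $s$ lies on the path from $r$ to $t$, then the summary at $t$ is determined by $s$, $t$ and the summary at $s$.*

*Proof.* Suppose that $|F|\ge4$. Then three colors in $F$ have unanimous columns, and their points are pairwise opposed, contrary to Lemma B.1. So $|F|\le3$, and the number of summaries is at most $2+2K(2K-1)^3\le(2K)^4$. The second claim follows from (F2), since inactive points have label 0.

For the last claim, it suffices to consider a child $t=se$. Let $j$ be the level of $s$. By (F3), the level $j'$ of $t$ is determined. We may assume that it is finite. Let $q=t[j']$. The labels of the kept points, which include $q$, are known from the summary at $s$.

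The points at $t$ that are not kept have top $t$ and level $j'$. So the set $F^{\mathrm{old}}$ at $t$ involves only kept points. There are two cases.

- If $j'>j$, then every kept point has level below $j'$. The set $F^{\mathrm{old}}$ at $t$ is computed from their labels.
- If $j'=j$, then $q=s[j]$. The set $F^{\mathrm{old}}$ at $t$ consists of the kept colors of $F^{\mathrm{old}}$ at $s$.

It remains to label an active point $x$ at $t$ that is not kept. Its guide is $q$. Any objector $u$ has $o(u,x)\ne o(q,x)$. For such a $u$, we have $u\ne q$, and the column of $x$ is split at $t$. The column of $u$ is then unanimous, so $o(x,u)=o(q,u)$. Hence the objectors to $x$ are exactly the points $u$ at $t$ with color in $F^{\mathrm{old}}$ and with $o(u,x)\ne o(q,x)$. This determines $c(x)$, and therefore the whole summary at $t$. ∎

**Lemma B.3.** *On any $n$ points of $W$, the concepts $c_r$ realize at most $2n(2K)^8$ label patterns.*

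*Proof.* Choose one site in each point, and call these sites terminals. If there is only one terminal, apply Lemma B.2. Otherwise, let $T$ be the smallest subtree containing the terminals. Its edges split into at most $2n$ paths, whose interior vertices are non-terminals of degree 2 in $T$.

For a root $r$, the vertex of $T$ nearest to $r$ lies on one of these paths, say with endpoints $s$ and $t$. The route from $r$ to any terminal passes through the endpoint on that terminal's side of the path. By Lemma B.2, the pattern of $c_r$ is determined by the path and by the summaries at $s$ and $t$. ∎

### B.3 From the tree to the finite group

Set $n=\lfloor10\log_2(2K)\rfloor+1$ and $N=n\,2^{n+2}(2K)^K$. Since $K\ge4$, we have $2^n>2n(2K)^8$. By Lemma B.3, no $n$ points of $W$ are shattered.

Let $\pi:W\to\Gamma$ be the natural homomorphism. It maps each point onto a point of the same color, and it preserves states and opinions. We regard a site as a coset of the trivial subgroup $\Gamma_\emptyset$.

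The next lemma expresses the correspondence between coset acyclicity and tree decompositions from [24]. We include a proof.

**Lemma B.4.** *Let $Y$ be a set of at most $N$ points and sites of $\Gamma$. Each $u\in Y$ has a lift $\tilde u$ in $W$, of the same kind and color and with $\pi(\tilde u)=u$, such that $\tilde u\cap\tilde v\ne\emptyset$ if and only if $u\cap v\ne\emptyset$.*

*Proof.* Write each $u\in Y$ as a coset of $\Gamma_{\alpha(u)}$. By 2-acyclicity, a nonempty intersection of a $\Gamma_\alpha$-coset and a $\Gamma_\beta$-coset is a $\Gamma_{\alpha\cap\beta}$-coset.

Consider a cyclic sequence of cosets $u_i$ in which consecutive members intersect, and choose $s_i\in u_{i-1}\cap u_i$. If every triple intersection $u_{i-1}\cap u_i\cap u_{i+1}$ is empty, then these sites form a coset cycle. This has two consequences.

- The intersection graph of $Y$ has no induced cycle of length at least 4. That is, it is chordal.
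- Any three pairwise intersecting cosets of subgroups $\Gamma_\alpha$ have a common site. Replacing two cosets by their intersection and using induction, we see that every clique has a common site.

A chordal graph has a tree decomposition whose bags are cliques [4]. For each bag $B$, choose a site $s_B$ common to its members. For adjacent bags $B$ and $B'$, let $\alpha=\bigcap_{u\in B\cap B'}\alpha(u)$, with $\alpha=E$ if the bags are disjoint. Then $s_B^{-1}s_{B'}\in\Gamma_\alpha$, so this element has a preimage in $W_\alpha$.

Lift the site of one bag arbitrarily. Propagate the lift along the decomposition by multiplying on the right by these preimages. This gives sites $\tilde s_B$ with $\pi(\tilde s_B)=s_B$.

For $u\in B$, set $\tilde u=\tilde s_BW_{\alpha(u)}$. The bags containing $u$ are connected, so $\tilde u$ does not depend on $B$. Intersecting members of $Y$ share a bag, so their lifts intersect. The converse follows by applying $\pi$. ∎

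*Proof of Lemma 4.4.* We compare levels in $\Gamma$, measured from $r$, with levels in $W$, measured from a lift $\tilde r$.

**Levels are preserved.** In either group, a point $x$ has level at most $j\geq 1$ exactly when there is a *chain* of points $q_1,\dots,q_j$, of colors $1,\dots,j$, such that $q_1$ contains the root, consecutive points intersect, and $q_j$ meets $x$. Level 0 means that $x$ contains the root.

Chains project to chains, so projection never increases levels. In particular, every lift of an inactive point is inactive. If $Y$ contains $r$, $x$ and a shortest chain for $x$, then the lift given by Lemma B.4 has the same level as $x$.

**The concepts are well defined in $\Gamma$.** Suppose that $\mathrm{Old}(x)$ contains distinct points $u,u'$ of one color. Lift $r,x,u,u'$ together with their chains, which is at most $3K+4\le N$ objects. Then $\tilde u$ and $\tilde u'$ are distinct members of $\mathrm{Old}(\tilde x)$ of one color, contrary to (F4). A guide exists by (F2), applied to a site of $x$ of least level.

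**Labels are preserved.** For active $x$, let $Y(r,x)$ consist of $x$, a shortest chain for $x$, and the members of $Y(r,u)$ for all $u\in\mathrm{Old}(x)$. By induction, $|Y(r,x)|\le(2K)^{\mathrm{lev}(x)}\le(2K)^K$.

We claim that $c_{\tilde r}(\tilde x)=c_r(x)$ whenever we lift a set containing $r$ and $Y(r,x)$. The proof is by induction on the level of $x$. Level 0 is immediate. For a higher level, we show that

$$\mathrm{Old}(\tilde x)=\{\tilde u:\ u\in\mathrm{Old}(x)\}.$$

The inclusion $\supseteq$ holds because these lifts preserve levels and intersections. For the other inclusion, let $v\in\mathrm{Old}(\tilde x)$. Its projection $u$ meets $x$, has the same color as $v$, and has no larger level. So $u\in\mathrm{Old}(x)$. Now $v$ and $\tilde u$ are members of $\mathrm{Old}(\tilde x)$ of the same color, and (F4) gives $v=\tilde u$.

Opinions are preserved, and the labels of these points are preserved by induction. Hence the guide and the objectors correspond, which proves the claim.

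**Conclusion.** Suppose that $2^n$ concepts of $\mathcal C_K$ shatter $n$ points. Let $Y$ consist of these points, the roots of these concepts, and the sets $Y(r,x)$ for all pairs in which $x$ is active. Then
$$|Y|\le n+2^n\big(1+n(2K)^K\big)\le N .$$
Lifting $Y$ preserves every label, so it gives $n$ shattered points in $W$. This contradicts Lemma B.3. The VC dimension of $\mathcal C_K$ is therefore at most $n-1\le10\log_2(2K)$. ∎

### B.4 Partial concepts and conformal prediction

*Proof of Corollary 4.5.* Take the disjoint union of the domains for all $K\ge4$. For each site $s$ with unanimous state $[b]$, consider the partial concept that maps $s[i]$ to $b_i$ and is undefined elsewhere.

If such a concept is defined on distinct points $u$ and $x$, then it labels them $o(x,u)$ and $o(u,x)$, respectively. So at most one binary pattern occurs on any pair of points. The class has VC dimension at most 1, and it is PAC learnable [1]. Letting $K\to\infty$ in Lemma 4.2 proves the first claim.

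For the second claim, we follow [25] and give each concept a private label, which it outputs wherever it was undefined. A pseudo-cube on two points is a finite, nonempty set of patterns in which every pattern has, for each coordinate, a neighbor differing only there. A private label identifies its concept, so it cannot occur in a pseudo-cube. Since at most one binary pattern occurs on a pair, no such pseudo-cube exists. The class has DS dimension at most 1, and so it is PAC learnable [6].

Let $\mathcal S$ be the learned set predictor. We have
$$\Pr[\mathbf y\in\mathcal S(\mathbf x),\ |\mathcal S(\mathbf x)|\ge2]\le\mathbb E|\mathcal S(\mathbf x)|-\Pr[\mathbf y\in\mathcal S(\mathbf x)]\le2\epsilon ,$$
and therefore $\Pr[\mathcal S(\mathbf x)\ne\{\mathbf y\}]\le3\epsilon$. Read the sets $\{0\}$ and $\{1\}$ as predictions, and every other set as an abstention. The claim follows from Lemma 4.2 with $K$ large enough. ∎
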